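# Robust Seed Selection for Influence Maximization When Any Node May Fail

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider influence maximization when an adversary, after seeing the $k$ seeds, deletes up to $m$ arbitrary nodes or arcs of the network. A deleted node neither starts nor relays the cascade. We show that if every node is eligible as a seed, one seed set is nearly optimal in all of the damaged networks at once. For $m=o(k)$, our randomized polynomial-time algorithm outputs $k$ seeds that, with probability at least $0.9$, achieve a $1-1/e-o(1)$ fraction of the optimal influence simultaneously for every failure set. The optimum is allowed to know the failures. This ratio is best possible even without failures, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For every $m<k$ we obtain the ratio $\Omega((1-m/k)^5)$, while no seed set can guarantee more than $1-m/k$. The results hold for the independent cascade model, with or without decreasing diffusion efficiency, and for the linear threshold model. The main tool is an algorithmic route-or-cut theorem for influence.

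## 1 Introduction

A viral marketing campaign recruits a few members of a social network and relies on everyone else to pass its message on. Kempe et al. (2015) formalized the choice of these $k$ seeds as influence maximization and gave a $(1-1/e-\varepsilon)$-approximation.

Some users, however, refuse to cooperate. Ding models this by a max-min problem in which $m$ nodes are removed from the seed set, and gives a two-part greedy algorithm with ratio $(1-1/e)/(k-m)$. That objective is a case of deletion-robust submodular maximization (Krause et al., 2008; Tzoumas et al., 2017). For this class, Orlin et al. (2018) and Bogunovic et al. (2017) obtain the ratio $0.387$, the latter for $m$ up to $k/\mathrm{polylog}\,k$.

This formulation leaves out two features of refusal.

1. *Failures away from the seeds.* A user who was never recruited can refuse too.
2. *Blocking.* A user who refuses does not relay the message. One refusal can cut many seeds off from their audience, and can lower the optimum by an unbounded factor.

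With these features, every failure set defines a different influence function, and there are $n^{\Theta(m)}$ of them when $m\le n^{1-\Omega(1)}$. For a general list of influence functions, He and Kempe (2016) show that no useful approximation is possible without extra seeds. Their algorithm enumerates the list and multiplies the budget by the logarithm of its length. Logins et al. (2020) study measures of robustness under node attacks, and Sun et al. (2022) study the attacker's problem. We know of no earlier constant-factor guarantee, without extra seeds, for choosing seeds against arbitrary node deletions.

We prove that if every node is eligible as a seed, then $o(k)$ such failures cost asymptotically nothing. A single set of $k$ seeds, found in randomized polynomial time, is a $(1-1/e-o(1))$-approximation in every network obtained by deleting $o(k)$ nodes or arcs (Theorem 2). A constant ratio survives whenever $m/k$ is bounded away from $1$ (Theorem 3). Both theorems also apply to the objective in which only seeds fail.

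The proofs start from the observation that a node worth blocking is also worth seeding. If we regard each potential customer as a voter who prefers nodes close to her, then seeds that are hard to intercept resemble the stable committees of Cheng et al. (2019) and Jiang et al. (2020). Stability alone is not enough, since the adversary can delete the committee members themselves, and the paths then change. Our main new step is a recursion that spreads the influence over many seeds and paths while losing only a constant factor (Theorem 1). The last step of our first algorithm uses the Poisson extension of a coverage function (Dughmi et al., 2011). The gradient argument for that step follows Fu et al. (2026), who use it for the addition-robust problem of Dütting et al. (2024).

## 2 Problem Formulation

Let $G=(V,E)$ be a directed network with $n\ge k$ nodes. A *failure set* is a set $H\subseteq V\cup E$. Let $F(S,H)$ be the expected number of influenced nodes when $H$ is deleted and the cascade starts from $S\setminus H$. Put

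$$\mathrm{OPT}_k(H)=\max_{T\subseteq V,\ |T|\le k}F(T,H).$$

A set $S$ with $|S|\le k$ is **$(\alpha,m)$-robust** if

$$F(S,H)\ \ge\ \alpha\,\mathrm{OPT}_k(H)\qquad\text{for every } H \text{ with } |H|\le m. \tag{1}$$

Taking minima over $H$ shows that such a set is also an $\alpha$-approximation for $\max_{|S|\le k}\min_{|H|\le m}F(S,H)$.

We make two assumptions on the diffusion.

**Assumption 1 (Live Paths).** *Each node $t$ has a random family $\mathcal P_t$ of nonempty simple paths, which includes the one-node path $(t)$. The node $t$ is influenced exactly when some path in $\mathcal P_t$ starts in $S$ and avoids $H$. The families can be sampled in polynomial time, in implicit form. Given a sample, nodes $u,t$ and a set $Z\subseteq V$, we can find in polynomial time a path of $\mathcal P_t$ that starts at $u$ and avoids $Z$, if one exists.*

**Assumption 2 (Suffixes).** *Every nonempty suffix of a path in $\mathcal P_t$ belongs to $\mathcal P_t$.*

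The following models satisfy both.

- *Independent cascade and linear threshold.* Take all simple paths to $t$ in the live-arc graph of Kempe et al. (2015). Failures do not change the parameters of the remaining arcs.
- *Decreasing diffusion efficiency* (Ding; see also Ohsaka et al., 2016). An attempt along $e$ at step $i$ succeeds with probability $\delta^{i-1}p_e$, where $\delta\le1$. Draw independent uniform $\xi_e\in[0,1]$, and call a path live if its $i$-th arc $e$ has $\xi_e\le\delta^{i-1}p_e$ for every $i$. Tracing an activation backwards gives a live path. Conversely, by induction, the head of the $i$-th arc of a live path is active by step $i$ once its first node is seeded. Suffixes are live because $\delta\le1$.
- *Failures of seeds only.* In any model above, replace each path by the one-node path consisting of its first node. Then $F(S,H)=F(S\setminus H,\emptyset)$, which is Ding's objective.

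We work with a sample. Draw the families independently several times. A *target* $\omega$ is a pair consisting of a draw and a node. It has a path family $\mathcal P_\omega$ and a weight $w_\omega$ equal to one over the number of draws.

For any weight vector $w\ge0$, let $F_w(S,H)$ be the weight of the targets that have a path starting in $S$ and avoiding $H$. Define $\mathrm{OPT}^w_k(H)$ accordingly. The function $F_w$ is linear in $w$ and is a coverage function of $S$.

**Lemma 1.** *With $O(n^4/\varepsilon^2)$ draws, with probability at least $0.99$, every set that is $(\alpha,m)$-robust for $F_w$ is $((1-2\varepsilon)\alpha,m)$-robust for $F$.*

All lemmas are proved in Appendix A.

## 3 Algorithm Design

We certify robustness by spreading influence over paths. A *routing* $f$ assigns nonnegative amounts $f(\omega,P)$ to pairs with $P\in\mathcal P_\omega$. We use the following terms.

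- The total amount is $|f|$, and $w^f_\omega=\sum_P f(\omega,P)$. The routing *fits* $w$ if $w^f\le w$.
- The *load* of a node is the total amount on paths containing it. The *congestion* is the largest load.
- A node set *serves* $f$ if it meets every path with a positive amount.

**Lemma 2.** *Let $S\subseteq V$ and $H\subseteq V\cup E$.*

*(a) If $S$ serves a routing $f$ of congestion at most $\lambda$, then $F_{w^f}(S,H)\ge|f|-\lambda|H|$.*

*(b) If $Z\subseteq S$, then $F_w(T,H)\le F_w(S,H)+F_w(T,Z)$ for every $T\subseteq V$.*

Part (a) bounds our influence from below, and part (b) bounds the optimum from above. Section 4 gives a subroutine $\mathrm{RouteOrCut}(w,D,K)$ that supplies matching certificates for the two parts in $G-D$. It returns a routing $f$ of congestion $O(|f|/K)$, a set $A$ of at most $2K$ nodes serving $f$, and a set $Z$ of at most $K/2$ nodes with $\mathrm{OPT}^w_K(D\cup Z)\le8|f|$.

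Algorithm 1 spends an $\varepsilon$ fraction of the budget on these certificates. On the targets that remain, no node outside $Z$ has much influence once $Z$ is removed. The rest of the budget is spent on those targets.

**Algorithm 1** Fault-Tolerant Node Selection

1. Set $K=\lfloor\varepsilon k/321\rfloor$.
2. For $i=1,\dots,160$, let $(f_i,A_i,Z_i)=\mathrm{RouteOrCut}\big(w-\sum_{j<i}w^{f_j},\ \emptyset,\ K\big)$.
3. Put $f=\sum_i f_i$, $M=|f|$ and $A=\bigcup_iA_i$. Let $Z=Z_i$ for an index $i$ minimizing $|f_i|$. If $M=0$, output $Z$.
4. Let $B_\omega$ be the set of first nodes of paths in $\mathcal P_\omega$ that avoid $Z$. Put $\tau=M/(20K)$ and $\bar w=w-w^f$. While some node $v$ has $\bar w(\{\omega:v\in B_\omega\})>\tau$, set the weights $\bar w_\omega$ of these targets to zero.
5. Let $\Phi(x)=\sum_\omega\bar w_\omega(1-e^{-x(B_\omega)})$ on $\{x\in\mathbb R^V_{\ge0}:x(V)\le k\}$. Find $x$ with $\langle\nabla\Phi(x),y-x\rangle\le M/20$ for all feasible $y$.
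6. Put each $v$ in $R$ independently with probability $1-e^{-(1-2\varepsilon)x_v}$. If $|R|>(1-\varepsilon)k$, replace $R$ by $\emptyset$.
7. Output $S=A\cup Z\cup R$.

Here $x(B)=\sum_{v\in B}x_v$. Since $|A\cup Z|\le321K\le\varepsilon k$, the output has at most $k$ nodes.

The function $\Phi$ is concave, and its second derivative along any feasible segment is at most $k^2n\tau$ in absolute value. The Frank–Wolfe method reaches a first-order gap of $O(\text{curvature}/\text{iterations})$ (Jaggi, 2013), so step 5 takes polynomial time.

## 4 A Route-or-Cut Theorem

### 4.1 Stable Node Weights

Given $x\in\mathbb R^V_{\ge0}$ and a node $v$ on a path $P$, let $\sigma(P,v)$ be the total $x$-weight of the nodes strictly after $v$ on $P$. Write $y_+=\max(y,0)$. For a routing $f$, define

$$b(P,v)=\int_0^1\big(1-\sigma(P,v)-s\,x_v\big)_+\,ds,\qquad \ell_v=\sum_{(\omega,P):\,v\in P}f(\omega,P)\,b(P,v).$$

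Thus $\ell_v$ is the load of $v$, discounted on the paths where much weight lies between $v$ and the target. From the definition,

$$\big(1-\sigma(P,v)-x_v\big)_+\le b(P,v)\le\big(1-\sigma(P,v)\big)_+ . \tag{2}$$

In particular, $b(P,\cdot)$ is nondecreasing along $P$. The integrals also telescope:

$$\sum_{v\in P}x_v\,b(P,v)=\int_0^{x(P)}(1-s)_+\,ds=\frac{1-(1-x(P))_+^2}{2}. \tag{3}$$

The next two lemmas are variants of the stable lottery of Cheng et al. (2019) and its rounding by Jiang et al. (2020). Charikar et al. (2025) use a related minimax argument with a convex discount.

**Lemma 3.** *Given a routing $f$, $q\ge1$ and $\eta\in(0,1]$, we can compute $x\ge0$ with $x(V)=q$ and $\ell_v\le(1+\eta)|f|/(2q)$ for all $v$. The time is polynomial in the input size, $q$ and $1/\eta$.*

**Lemma 4 (Splitting).** *Given a routing $f$ and $1\le q\le n$, we can compute in polynomial time a partition $f=f'+f''$ of its paths, a set $U$ with $|U|\le3q$, and a routing $g$ such that:*

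1. *$f'$ has congestion at most $2|f|/q$;*
2. *$g$ is obtained from $f''$ by discarding some paths and replacing the others by suffixes, and $|g|\ge|f''|/2$;*
3. *$U$ serves $g$, and every node outside $U$ has load at most $2|f|/q$ in $g$.*

### 4.2 Removing the Overloaded Nodes

Lemma 4 does not control the loads on $U$, and the adversary may delete exactly these nodes. We therefore keep only a small share of $g$, delete $U$, and route the remaining weight again. One level of this process lowers the congestion by a fixed power. The losses at the different levels form a convergent series.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Given rational weights $w\ge0$ on the targets, $D\subseteq V$ and an integer $1\le K\le n$, a deterministic polynomial-time algorithm $\mathrm{RouteOrCut}(w,D,K)$ computes a routing $f$ and node sets $A,Z$ such that:*

1. *$f$ fits $w$, avoids $D$, and has congestion at most $C_0|f|/K$;*
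2. *$A$ serves $f$, and $|A|\le2K$;*
3. *$|Z|\le K/2$, and $\mathrm{OPT}^w_K(D\cup Z)\le8|f|$.*

*Proof of Theorem 1.* Define

$$d_0=15,\qquad d_{j+1}=\lfloor6d_j/5\rfloor,\qquad t_j=2^{d_j},\qquad L_j=6t_j^4.$$

Then $d_{j+1}\ge1.1\,d_j$, $\ \sum_j1/t_j\le1/12$ and $L_{j+1}\le t_j^5$. Let $J$ be the least index with $L_J\ge K$. For $j<J$ we have $K/t_j^3\ge1$.

We first test a guess $W>0$. The test will return one of the following.

- A *cut*: a set $Z$ with $|Z|\le K/2$ and $\mathrm{OPT}^w_K(D\cup Z)\le2W$.
- A *route*: a routing that fits $w$, avoids $D$, is served by at most $2K$ given nodes, has total amount in $[W/2,W]$, and has congestion at most $L_0W/K$.

Scale the weights so that $W=K$, and call $\mathrm{Route}(0,w,\emptyset,K)$.

**Algorithm 2** $\mathrm{Route}(j,w',Z,\mu)$

1. If $j=J$, choose $K$ nodes $T$ greedily for $F_{w'}(\cdot,D\cup Z)$.
   - If $F_{w'}(T,D\cup Z)<\mu$, stop the whole recursion and report the cut $Z$.
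   - Otherwise, put the weight of each reached target on one path from $T$ avoiding $D\cup Z$. Lower amounts until the total is $\mu$, and return this routing.
2. If $j<J$, set $t=t_j$, $a=0$ and $A=\emptyset$, and repeat:
   - Let $f=\mathrm{Route}(j+1,\ w'-w^a,\ Z\cup A,\ \mu-|a|)$.
   - Apply Lemma 4 to $f$ with $q=K/t^3$, obtaining $f',f'',U,g$.
   - If $|f''|\le K/t$, return $a+f'$.
   - Otherwise set $a\leftarrow a+g/t$ and $A\leftarrow A\cup U$.

*Returned routings.* We show by downward induction on $j$ that a routing returned at level $j$, with $0\le\mu\le K$, has four properties. Write $\rho_j=\sum_{i=j}^{J-1}1/t_i$.

- (i) It fits $w'$ and avoids $D\cup Z$.
- (ii) Its total amount lies in $[\mu-\rho_jK,\ \mu]$.
- (iii) It is served by at most $K+6\rho_jK$ nodes.
- (iv) Its congestion is at most $L_j$.

For $j=J$ these are immediate, since $\mu\le K\le L_J$.

Let $j<J$. Each $f$ fits $w'-w^a$ and has $|f|\le\mu-|a|$. Hence $a$ always fits $w'$ and $|a|\le\mu$. This gives (i) and the upper bound in (ii). The returned amount is

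$$|a|+|f|-|f''|\ \ge\ \mu-\rho_{j+1}K-K/t,$$

which completes (ii).

An iteration that does not return raises $|a|$ by more than $K/(2t^2)$. There are therefore fewer than $2t^2$ such iterations, and throughout the loop

$$|A|\le2t^2\cdot3K/t^3=6K/t. \tag{4}$$

The set $A$ serves $a$. Together with the nodes serving the last $f$, it gives (iii).

For (iv), note that $2|f|/q\le2t^3$, and fix a node $v$. Its load has three sources.

- Iterations with $v\notin U$ add at most $2t^2\cdot2t^3/t=4t^4$ in total.
- The iteration in which $v$ enters $A$ adds at most $L_{j+1}/t\le t^4$. All later routings in the loop avoid $v$.
- The final $f'$ adds at most $2t^3$.

The sum is at most $6t^4=L_j$. Since $\rho_0\le1/12$, a routing returned at level $0$ is a route.

*Reported cuts.* Every call satisfies $w'\le w$ and $\sum_\omega(w_\omega-w'_\omega)=K-\mu$. By (4), it also satisfies $|Z|\le6\rho_0K\le K/2$. Greedy achieves at least $1-1/e>1/2$ of the maximum coverage (Nemhauser et al., 1978). So when $Z$ is reported,

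$$\mathrm{OPT}^w_K(D\cup Z)\le\mathrm{OPT}^{w'}_K(D\cup Z)+K-\mu\le2\mu+K-\mu\le2K.$$

*Running time.* A call at level $j$ makes at most $2t_j^2\le t_j^3$ recursive calls. If $J\ge1$, then $\sum_{j<J}d_j\le11d_{J-1}$, so there are at most $t_{J-1}^{33}\le K^9$ calls at level $J$. Each creates at most one path per target, and paths are never duplicated. Amounts change only by addition, subtraction and division by some $t_j$, so their bit lengths stay polynomial.

*Choosing $W$.* If $w=0$ there is nothing to prove. Otherwise start with $W=\sum_\omega w_\omega$, and note that $\emptyset$ is a cut for the guess $2W$. Halve $W$ until the test returns a route $f$, and take the cut $Z$ for the preceding guess. Then

$$\mathrm{OPT}^w_K(D\cup Z)\le4W\le8|f|,$$

and the congestion is at most $2L_0|f|/K$. If instead a cut is reported when $2W$ is below the smallest positive weight, then $\mathrm{OPT}^w_K(D\cup Z)=0$, and we return this cut with $f=0$. The number of halvings is polynomial, and $C_0=2L_0$ suffices. ∎

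## 5 Approximation Analysis

### 5.1 The Optimal Ratio for $m=o(k)$

**Theorem 2.** *Under Assumptions 1 and 2, there is an absolute constant $c>0$ such that the following holds. Let $0<\varepsilon\le1/10$ and*

$$1\le m\le\frac{c\,\varepsilon^2k}{\ln(1/\varepsilon)}.$$

*Then Algorithm 1, run on the sample of Lemma 1, takes polynomial time and with probability at least $0.9$ outputs a $(1-1/e-4\varepsilon,\ m)$-robust set.*

For $1\le m=o(k)$, a suitable $\varepsilon$ gives the ratio $1-1/e-O\big(\sqrt{(m/k)\ln(k/m)}\big)$.

*Proof of Theorem 2.* Write $\gamma=1-1/e$. For small enough $c$, the hypothesis implies

$$m\le\frac{K}{20C_0},\qquad m\ln\frac{eK}{m}\le\varepsilon K,\qquad \varepsilon K\ge4,\qquad\varepsilon^2k\ge25. \tag{5}$$

The index chosen in step 3 has $|f_i|\le M/160$. Residual weights only decrease during step 2, so Theorem 1 gives

$$\mathrm{OPT}_K^{\,w-w^f}(Z)\le M/20. \tag{6}$$

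If $M=0$, then no node reaches any positive weight in $G-Z$, and $Z$ is $(1,m)$-robust for $F_w$ by Lemma 2(b). Assume from now on that $M>0$.

The loop in step 4 selects fewer than $K$ nodes, since $K$ of them would reach weight more than $K\tau=M/20$ in $G-Z$. By (6) again, it discards weight at most $M/20$. Hence, for all $T$ and $H$,

$$F_w(T,H)\le F_{\bar w}(T,H)+\tfrac{21}{20}M. \tag{7}$$

The routing $f$ has congestion at most $C_0M/K$. For $|H|\le m$, Lemma 2(a) and (5) give

$$F_{w^f}(S,H)\ge\tfrac{19}{20}M. \tag{8}$$

It remains to handle $\bar w$. For $Y\subseteq Z$, let $\Omega_Y$ be the set of targets having a path whose first node is in $Z\setminus Y$ and whose other nodes avoid $Z$. For $T\subseteq V$, define

$$X_Y(T)=\bar w\big(\Omega_Y\cup\{\omega:T\cap B_\omega\ne\emptyset\}\big),\qquad 
\Phi_Y=\bar w(\Omega_Y)+\sum_{\omega\notin\Omega_Y}\bar w_\omega\big(1-e^{-x(B_\omega)}\big).$$

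The first lemma says that, on these targets, only the failures inside $Z$ matter. This lets us take a union bound over subsets of $Z$ rather than over all failure sets.

**Lemma 5.** *Let $|H|\le m$ and $Y=H\cap Z$. Then $F_{\bar w}(T,H)\le X_Y(T)$ for every $T$, and $F_{\bar w}(S,H)\ge X_Y(R)-M/20$.*

**Lemma 6.** *For every $Y\subseteq Z$ and every $T$ with $|T|\le k$, we have $\Phi_Y\ge\gamma X_Y(T)-M/20$.*

**Lemma 7.** *With probability at least $0.94$, we have $X_Y(R)\ge(1-3\varepsilon)\Phi_Y-M/20$ for all $Y\subseteq Z$ with $|Y|\le m$.*

On this event, for all $|H|\le m$ and $|T|\le k$, the three lemmas give

$$F_{\bar w}(S,H)\ge(1-3\varepsilon)\gamma\,F_{\bar w}(T,H)-\tfrac3{20}M.$$

We add (8) and use $w\ge w^f+\bar w$. Since $\frac{16}{20}>\frac{21}{20}\gamma$, inequality (7) yields

$$F_w(S,H)\ \ge\ (1-3\varepsilon)\gamma\,F_{\bar w}(T,H)+\tfrac{16}{20}M\ \ge\ (1-3\varepsilon)\gamma\,F_w(T,H).$$

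By Lemma 1, the ratio for $F$ is at least $(1-5\varepsilon)\gamma\ge\gamma-4\varepsilon$, with probability at least $0.93$. ∎

### 5.2 Any Number of Failures Below $k$

**Theorem 3.** *Under Assumptions 1 and 2, there is an absolute constant $c'>0$ such that, for all $0\le m<k$, a polynomial-time algorithm outputs a $\big(c'(1-m/k)^5,\ m\big)$-robust set with probability at least $0.99$.*

Here we cannot afford to lose a constant factor in the congestion. We need more than $m$ seeds that carry almost equal amounts, with no node carrying noticeably more.

*Proof of Theorem 3.* Use Lemma 1 with $\varepsilon=1/4$. Set

$$r=k-m,\quad\beta=\frac rk,\quad k'=m+\Big\lceil\frac r2\Big\rceil,\quad\eta=\frac\beta{32},\quad N=\frac{9C_0}\beta,\quad\Gamma=\frac N\eta,\quad q=\frac{2\Gamma k}\eta.$$

Note that $q=O(k/\beta^3)$ and $1/\beta\le k$.

**Lemma 8.** *Let $f\ne0$ be a routing that is served by at most $2r$ nodes and has congestion at most $C_0|f|/r$. Let $\lambda=(1+\eta)|f|/(2q)$ and $1\le j\le k$. In polynomial time we can find a routing $g$ that fits $w^f$ and uses only suffixes of paths of $f$, and a set $U$ of nodes on these paths, such that one of the following holds.*

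*(I) $|U|=j$, the set $U$ serves $g$, $\ |g|\ge(1-6\eta)j\lambda$, and $g$ has congestion at most $\lambda$.*

*(II) $|U|\ge r/(8C_0)$, and each node of $U$ starts paths of total amount at least $\Gamma\lambda$. Every node has load at most $\lambda$ from the paths that it does not start.*

The algorithm begins with $D=\emptyset$ and runs the following round while $|D|<k'$.

1. In round $i$, let $D_i$ be the current $D$, and compute $(f_i,A_i,Z_i)=\mathrm{RouteOrCut}(w,D_i,r)$.
2. If $f_i=0$, output $D_i\cup Z_i$. This set has at most $k$ nodes and is $(1,m)$-robust for $F_w$ by Lemma 2(b).
3. Otherwise apply Lemma 8 with $j=k'-|D_i|$, obtaining $\lambda_i,g_i,U_i$. Add $\min(j,|U_i|)$ nodes of $U_i$ to $D$. These nodes are new, since $f_i$ avoids $D_i$.

At the end, let $i^*$ minimize $|f_i|$ and output $S=D\cup Z_{i^*}$. Its size is at most $k'+\lfloor r/2\rfloor=k$.

Every round except the last has outcome (II) and adds at least $r/(8C_0)$ nodes. So there are at most $N$ rounds.

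Put $\nu=\lambda_{i^*}/2$, and combine the rounds into one routing.

- For a round with outcome (II), keep only the paths that start at the added nodes. Scale them so that each such node starts exactly the amount $\nu$. Every scaling factor is at most $\nu/(\Gamma\lambda_i)\le1/(2\Gamma)$.
- For a round with outcome (I), multiply $g_i$ by $\nu/\lambda_i\le1/2$.

The sum fits $w$, because $N/(2\Gamma)+1/2\le1$. It is served by $D$ and has total amount at least $(1-6\eta)k'\nu$.

Consider the load of a node. Paths from rounds of type (II) that it does not start contribute at most $N\nu/\Gamma=\eta\nu$. It may also receive $\nu$ as the starting node in a round of type (II), or at most $\nu$ in the round of type (I). It cannot receive both, since later rounds avoid $D$. So the congestion is at most $(1+\eta)\nu$. For $|H|\le m$, Lemma 2(a) gives

$$F_w(S,H)\ge\nu\big[(1-6\eta)k'-(1+\eta)m\big]\ge\nu\,(r/2-7\eta k)\ge\nu r/4. \tag{9}$$

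By subadditivity and Theorem 1,

$$\mathrm{OPT}^w_k(D_{i^*}\cup Z_{i^*})\le\lceil k/r\rceil\cdot8|f_{i^*}|\le64q\nu/\beta.$$

Since $D_{i^*}\cup Z_{i^*}\subseteq S$, Lemma 2(b) and (9) imply

$$\mathrm{OPT}^w_k(H)\le\Big(1+\frac{256\,q}{\beta r}\Big)F_w(S,H)=O(\beta^{-5})\,F_w(S,H).\qquad∎$$

## 6 Limits of the Guarantees

**The ratio $1-1/e$.** Condition (1) includes $H=\emptyset$. Independent cascade influence maximization contains maximum coverage (Kempe et al., 2015), which is NP-hard to approximate within $1-1/e+\varepsilon$ (Feige, 1998). So the limiting ratio in Theorem 2 cannot be improved unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**The dependence on $m/k$.** Take $2k$ isolated nodes and $m\le k$. Deleting $m$ seeds, or all seeds if there are fewer, leaves influence at most $k-m$, while the optimum remains $k$. So no ratio above $1-m/k$ is possible, and no positive ratio is possible at $m=k$.

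**Eligibility of all nodes.** Take a complete binary tree of depth $m=\lfloor\log_2k\rfloor+1$, with arcs directed toward the root. Let the root point to arbitrarily many further nodes, and give every arc probability one. Suppose that only the leaves of the tree may be seeded.

Any $k$ seeds miss some leaf $u$. Delete the siblings of the $m$ non-root nodes on the path from $u$ to the root. Then no seed reaches the root, but $u$ does. Thus, with restricted seeds, $O(\log k)$ failures already rule out every positive ratio in (1).

## 7 Conclusion

When every node can be seeded, one set of $k$ seeds attains the optimal ratio $1-1/e-o(1)$ in all networks obtained by deleting $o(k)$ nodes or arcs. A constant ratio remains achievable for $m\le(1-\beta)k$, for every fixed $\beta>0$. Our constants are very large and have not been optimized, so the algorithms are of theoretical interest in their present form. The right exponent in Theorem 3, which lies between $1$ and $5$, remains open.

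## References

- I. Bogunovic, S. Mitrović, J. Scarlett, and V. Cevher. Robust submodular maximization: A non-uniform partitioning approach. In *ICML*, 2017.
- M. Charikar, A. Lassota, P. Ramakrishnan, A. Vetta, and K. Wang. Six candidates are often enough to win a voter majority. In *STOC*, 2025.
- C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. In *FOCS*, 2010. Full version arXiv:0909.4348.
- Y. Cheng, Z. Jiang, K. Munagala, and K. Wang. Group fairness in committee selection. In *EC*, 2019.
- Y. Ding. Robust nodes selection for influence maximization. SJTU EE447 final project.
- S. Dughmi, T. Roughgarden, and Q. Yan. From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions. In *STOC*, 2011.
- P. Dütting, F. Fusco, S. Lattanzi, A. Norouzi-Fard, O. Svensson, and M. Zadimoghaddam. The cost of consistency: Submodular maximization with constant recourse. arXiv:2412.02492, 2024.
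- U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.
- S. Fu, Q. Zhang, and D. Tao. A sharp barrier of consistent submodular maximization: Any improvement over $2-\sqrt2$ entails exponential queries or linear recourse. arXiv:2609.09986, 2026.
- X. He and D. Kempe. Robust influence maximization. In *KDD*, 2016.
- M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. In *ICML*, 2013.
- Z. Jiang, K. Munagala, and K. Wang. Approximately stable committee selection. In *STOC*, 2020.
- D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. *Theory of Computing*, 11:105–147, 2015.
- A. Krause, H. B. McMahan, C. Guestrin, and A. Gupta. Robust submodular observation selection. *JMLR*, 9:2761–2801, 2008.
- A. Logins, Y. Li, and P. Karras. On the robustness of cascade diffusion under node attacks. In *WWW*, 2020.
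- G. Nemhauser, L. Wolsey, and M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14:265–294, 1978.
- N. Ohsaka, Y. Yamaguchi, N. Kakimura, and K. Kawarabayashi. Maximizing time-decaying influence in social networks. In *ECML PKDD*, 2016.
- J. Orlin, A. Schulz, and R. Udwani. Robust monotone submodular function maximization. *Mathematical Programming*, 172:505–537, 2018.
- L. Sun, X. Rui, and W. Chen. Scalable adversarial attack algorithms on influence maximization. arXiv:2209.00892, 2022.
- V. Tzoumas, K. Gatsis, A. Jadbabaie, and G. Pappas. Resilient monotone submodular function maximization. arXiv:1703.07280, 2017.

## A Proofs of the Lemmas

*Proof of Lemma 1.* If $S\setminus H=\emptyset$, then $F(S,H)=F_w(S,H)=0$. Otherwise $F(S,H)\ge1$. Each draw contributes a number in $[0,n]$, and there are at most $2^{3n^2}$ pairs $(S,H)$. By Hoeffding's inequality and a union bound, $O(n^4/\varepsilon^2)$ draws give $|F_w-F|\le\varepsilon F$ for all pairs with probability at least $0.99$. Finally, $(1-\varepsilon)/(1+\varepsilon)\ge1-2\varepsilon$. ∎

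*Proof of Lemma 2.* (a) A path that uses an arc also uses its head. So the paths that do not avoid $H$ carry at most $\lambda|H|$. Every other path of $f$ has a suffix that starts in $S$ and avoids $H$.

(b) A path from $T$ that avoids $H$ either avoids $Z$, or has a suffix that starts in $Z\subseteq S$ and avoids $H$. ∎

*Proof of Lemma 3.* Each $\ell_v$ is a continuous convex function of $x$. For a probability vector $y$, identity (3) at $x=qy$ gives

$$\sum_vy_v\,\ell_v(qy)\le\frac{|f|}{2q}.$$

By the minimax theorem,

$$\min_{x\ge0,\ x(V)=q}\ \max_v\ell_v(x)=\max_y\min_x\sum_vy_v\ell_v(x)\le\frac{|f|}{2q}.$$

Each $\ell_v$ is $|f|$-Lipschitz in the $1$-norm. The projected subgradient method therefore reaches additive error $\eta|f|/(2q)$ in a number of steps polynomial in $n$, $q$ and $1/\eta$. ∎

*Proof of Lemma 4.* Apply Lemma 3 with $\eta=1$. Say that $v$ is *near* on $P$ if the suffix of $P$ starting at $v$ has $x$-weight below $1/2$. In that case $b(P,v)\ge1/2$ by (2). So the paths on which $v$ is near carry at most $2\ell_v\le2|f|/q$.

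Let $f'$ consist of the paths with $x(P)<1/2$. All their nodes are near, which proves property 1.

Replace each path of $f''=f-f'$ by its shortest suffix of $x$-weight at least $1/2$. Every node of this suffix except the first is near. A node drawn with probabilities $x_v/q$ lies on each suffix with probability at least $1/(2q)$. Hence, in any subcollection of the suffixes, some node meets at least a $1/(2q)$ fraction of the amount.

Choosing $\lceil2q\rceil\le3q$ nodes greedily thus gives a set $U$ that meets at least $(1-1/e)|f''|$. Discard the suffixes that miss $U$, and shorten each of the others to start at its last node in $U$. Call the result $g$. Nodes outside $U$ occur in $g$ only where they are near, which proves properties 2 and 3. ∎

*Proof of Lemma 5.* Suppose a path in $\mathcal P_\omega$ starts in $T$ and avoids $H$. If it avoids $Z$, then $T\cap B_\omega\ne\emptyset$. Otherwise its suffix from the last node in $Z$ shows that $\omega\in\Omega_Y$. This proves the first inequality.

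Let $\hat H$ consist of the nodes in $H$ and the heads of the arcs in $H$. By step 4, the targets with $B_\omega\cap\hat H\ne\emptyset$ have $\bar w$-weight at most $m\tau\le M/20$. Consider any other target counted by $X_Y(R)$. By Assumption 2, every node of a path in $\mathcal P_\omega$ that avoids $Z$ belongs to $B_\omega$.

- If $R\cap B_\omega\ne\emptyset$, some path starts in $R$ and lies inside $B_\omega$.
- If $\omega\in\Omega_Y$, some path starts in $Z\setminus H$ and has all its other nodes inside $B_\omega$.

In both cases the path starts in $S$ and uses no node or arc of $H$. ∎

*Proof of Lemma 6.* Fix $\omega$, and put $s=x(B_\omega)$ and $h=|T\cap B_\omega|$. Per unit of weight, the contribution of $\omega$ to $\Phi_Y-\gamma X_Y(T)$ is as follows.

- If $\omega\in\Omega_Y$, it is $1/e\ge se^{-s}$.
- If $\omega\notin\Omega_Y$ and $h=0$, it is $1-e^{-s}\ge se^{-s}$.
- If $\omega\notin\Omega_Y$ and $h\ge1$, it is $1/e-e^{-s}\ge(s-1)e^{-s}$.

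In every case it is at least $(s-h)e^{-s}$. Summing over the targets and using step 5,

$$\Phi_Y-\gamma X_Y(T)\ge\langle\nabla\Phi(x),\,x-\mathbf 1_T\rangle\ge-M/20.\qquad∎$$

*Proof of Lemma 7.* Consider $R$ before the replacement in step 6. Its size has mean at most $(1-2\varepsilon)k$ and variance at most $k$. By Chebyshev's inequality and (5), it is replaced with probability at most $1/(\varepsilon^2k)\le0.04$.

Fix $Y$ and let $\mu=\mathbb E\,X_Y(R)$. The set $R$ meets $B_\omega$ with probability $1-e^{-(1-2\varepsilon)x(B_\omega)}$. By concavity, $\mu\ge(1-2\varepsilon)\Phi_Y$.

We use the following bound of Chekuri et al. (2010). Let $X$ be a nonnegative monotone submodular function with marginal values at most $\tau$. Evaluate it on a random set with independent memberships, and let $\mu>0$ be its mean. Then for $\Delta>0$,

$$\Pr[X\le\mu-\Delta]\le\exp\!\big(-\Delta^2/(2\tau\mu)\big).$$

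By step 4 this applies to $X_Y$; the case $\mu=0$ is trivial. Take $\Delta=\varepsilon\mu+M/20$. Then $\Delta^2\ge\varepsilon\mu M/5$, so the probability is at most $e^{-2\varepsilon K}$.

By (5), there are at most $(eK/m)^m\le e^{\varepsilon K}$ sets $Y$ to consider. Except with probability $e^{-\varepsilon K}\le0.02$, all of them satisfy

$$X_Y(R)\ge(1-\varepsilon)\mu-M/20\ge(1-3\varepsilon)\Phi_Y-M/20.\qquad∎$$

*Proof of Lemma 8.* Take $x$ from Lemma 3, so that $\ell_v\le\lambda$ for all $v$. Let $A$ serve $f$, with $|A|\le2r$. Every path $P$ of $f$ contains some $v\in A$, and $b(P,v)\ge(1-x(P))_+^2$ by (2). Hence (3) gives

$$\sum_vx_v\ell_v\ \ge\ \frac{|f|}2-\frac12\sum_{v\in A}\ell_v\ \ge\ (1-\eta)q\lambda-r\lambda.$$

Since $r\le\eta q$, it follows that

$$\sum_vx_v(\lambda-\ell_v)\le2\eta q\lambda, \tag{10}$$

and every term is nonnegative. Call $v$ *heavy* if $x_v\ge\Gamma$, and *light* otherwise. Note that $\Gamma\ge1$.

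*Case 1: the light nodes have $x$-weight at least $q/2$.* Spread the amount of each path $P$ uniformly over $\theta\in(0,1)$. For each $\theta$, keep the suffix $\{v\in P:b(P,v)>\theta\}$, if it is nonempty. This gives a routing in which each $v$ has load exactly $\ell_v$.

The first node $v$ of a kept suffix has $\sigma(P,v)<1$. So the light nodes on that suffix have $x$-weight at most $\Gamma+1\le2\Gamma$.

Repeat the following $j$ times: choose a node of largest remaining load, put it in $U$, and move the remaining paths through it into $g$. Each step moves an amount of at most $\lambda$. Before each step, the remaining loads $\ell'_v$ therefore satisfy, by (10),

$$\sum_{v\text{ light}}x_v(\lambda-\ell'_v)\le2\eta q\lambda+2\Gamma k\lambda=3\eta q\lambda.$$

So some light node has $\ell'_v\ge(1-6\eta)\lambda>0$. Each step thus chooses a new node and moves at least $(1-6\eta)\lambda$. This is outcome (I).

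*Case 2: the heavy nodes have $x$-weight more than $q/2$.* Let $U$ be the set of heavy nodes with $\ell_v\ge\lambda/2$. By (10), the other heavy nodes have weight at most $4\eta q\le q/4$. Hence $x(U)\ge q/4$.

For a heavy node $v$ on $P$, we have $x_v\ge1$, and so

$$2x_v\,b(P,v)=(1-\sigma(P,v))_+^2.$$

This can be positive only for the last heavy node of $P$. For each path with a last heavy node $v$, let $g$ put the amount $f(\omega,P)(1-\sigma(P,v))_+^2$ on the suffix starting at $v$. Then $g$ fits $w^f$, and each $v\in U$ starts the amount

$$2x_v\ell_v\ \ge\ x_v\lambda\ \ge\ \Gamma\lambda.$$

This amount is at most the load of $v$ in $f$, which is at most $C_0|f|/r$. Therefore $x_v\le C_0|f|/(r\lambda)\le2C_0q/r$ for $v\in U$, and $|U|\ge r/(8C_0)$.

Finally, if $u$ comes after $v$ on $P$, then (2) gives $b(P,u)\ge(1-\sigma(P,v))_+^2$. So the paths of $g$ that $u$ does not start give it load at most $\ell_u\le\lambda$. This is outcome (II). ∎
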